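# Consistency of given-data sensitivity estimators for classification under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition-based estimator of probabilistic sensitivity measures is studied for stationary data, a finite label set and a continuous separation measurement. It is shown to converge in mean as the sample size $N$ and the number of cells $K$ grow together, provided that the partitions resolve the conditional label probabilities and $1+\sum_{n\le N}\alpha(n)/n=o(\log(N/K))$, where $\alpha(n)$ are the strong mixing coefficients. In particular, $K\le N^{1-\varepsilon}$ is admissible for every strongly mixing sequence, with no assumption on the mixing rate. For equal-width cells on the unit interval, these growth conditions are proved necessary, both when no rate is prescribed and for every monotone rate no faster than $n^{-1/4}$. Finite-sample bounds are given, and it is shown that no estimator is consistent for all stationary ergodic sequences.

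**Keywords:** Sensitivity measures; Measures of statistical association; Strong mixing; Universal consistency

## 1. Introduction

Feature importance is often computed from records collected in sequence, such as sensor readings, transactions or the sentences of a text. Successive records are then dependent, and the analyst seldom knows how quickly the dependence fades.

Borgonovo et al. (2023) measure the importance of a feature for a categorical target by the expected separation between the marginal and the conditional label probabilities. They estimate it by dividing the feature space into $K$ cells. Their main theoretical result, Proposition 6, establishes consistency when first $N\to\infty$ and then $K\to\infty$. An analyst, however, must choose $K$ for a given $N$. For independent records, classical histogram theory leads to the requirement $K=o(N)$. For strongly mixing records, the variance bound recalled in Section 2 requires a known mixing rate, and allows only $K=o(\log N)$ when $\alpha(n)$ is of order $1/\log n$.

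We determine how fast $K$ may grow. Consider a stationary sequence with finitely many labels, a continuous separation measurement, and partitions that resolve the conditional label probabilities. We prove that the estimator converges in mean if

$$
\frac{\log (N/K)}{1+\sum_{n=1}^{N}\alpha(n)/n}\longrightarrow+\infty. \tag{1}
$$

Thus one choice, such as $K=\lfloor\sqrt N\rfloor$, serves all strongly mixing sequences. For equal-width cells on the unit interval, consistency over all such sequences holds if and only if $\limsup \log K/\log N<1$. Condition (1) is also exact for each prescribed monotone rate no faster than $n^{-1/4}$. Under ergodicity alone the iterated limit remains valid, but no estimator is universally consistent.

The main tool is a bound on the total variation error of an empirical distribution under strong mixing. We compare transforms of the cell counts with those of an independent sample, treating all cells and many frequencies as a single Hilbert space vector.

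Section 2 gives the setting and reviews earlier work. Section 3 states the results, Section 4 applies them to the Xi-method, and Section 5 presents two analytical test cases. Section 6 concludes, and Section 7 contains the proofs.

## 2. Measures of association and dependent samples

Let $(X_t,L_t)_{t\in\mathbb Z}$ be strictly stationary, and observed at times $1,\dots,N$. The feature $X_t$ has an arbitrary law $\mu$ on a measurable space $\mathcal X$. The label $L_t$ lies in $\mathcal L=\{1,\dots,n_L\}$, with $n_L\ge2$. Write $\mathbf p$ for the probability mass function (pmf) of $L_0$, and $\eta(x)$ for its conditional pmf given $X_0=x$.

**Definition 1** (Borgonovo et al., 2023). A separation measurement is a function $\zeta\ge 0$ of two pmfs that vanishes exactly when they are equal. The associated sensitivity measure is $\xi=\mathbb E\,\zeta(\mathbf p,\eta(X_0))$.

We assume throughout that $\zeta$ is continuous, a property that the proof of the cited Proposition 6 also uses. There is then a concave nondecreasing function $w$, with $w(0+)=w(0)=0$, such that

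$$
|\zeta(\mathbf p,\mathbf q)-\zeta(\mathbf p',\mathbf q')|\le w(\|\mathbf p-\mathbf p'\|_1+\|\mathbf q-\mathbf q'\|_1).
$$

One may take $w(t)=2t$ for each of the three separations $\zeta^1=\|\mathbf p-\mathbf q\|_1$, $\zeta^2=\|\mathbf p-\mathbf q\|_2^2$ and $\zeta^{\rm KU}=\operatorname{range}(\mathbf p-\mathbf q)$.

Let $\mathcal K=\{\mathcal X^1,\dots,\mathcal X^K\}$ be a measurable partition. Put $P_{kl}=\mathbb P(X_0\in\mathcal X^k,L_0=l)$ and $P_k=\sum_lP_{kl}$, and let $\eta_k=(P_{kl}/P_k)_l$, an arbitrary pmf if $P_k=0$. Hats denote the empirical versions. The given-data estimator is

$$
\widehat\xi(\mathcal K,N)=\sum_{k=1}^K\widehat P_k\,\zeta(\widehat{\mathbf p},\widehat\eta_k). \tag{2}
$$

Its error is governed by

$$
D(\mathcal K)=\sum_{k,l}|\widehat P_{kl}-P_{kl}|,\qquad
b(\mathcal K)=\sum_k\int_{\mathcal X^k}\|\eta(x)-\eta_k\|_1\,d\mu(x).
$$

We say that the partitions $\mathcal K_N$ *resolve* $\eta$ if $b(\mathcal K_N)\to0$. No smoothness is needed for this. On a separable metric space, it holds whenever the diameter of the cell containing $X_0$ tends to zero in probability, because bounded Lipschitz functions are dense in $L^1(\mu)$. For a finitely supported feature and its natural partition, $b=0$.

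**Definition 2.** For $n\ge1$, let $\alpha(n)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, where $A$ is determined by the observations at times $t\le0$ and $B$ by those at times $t\ge n$. The sequence is strongly mixing if $\alpha(n)\to0$. We set

$$
A_N=1+\sum_{n=1}^N\frac{\alpha(n)}n .
$$

The choice of $K$ in given-data estimation is discussed by Strong and Oakley (2013) and Borgonovo et al. (2016). More recent work on measures of association includes Borgonovo et al. (2025) and, for categorical variables, Hörmann and Strenger-Galvis (2025) and Yang and Jones (2026). To our knowledge, the asymptotic theory in these works concerns independent samples.

The closest results are found in the theory of histograms. For independent data, the role of $K=o(N)$ goes back to Abou-Jaoudé (1976), and Lugosi and Nobel (1996) treat data-dependent cells. Under absolute regularity, which is stronger than strong mixing, the coupling of Berbee (1979) reduces the problem to the independent case; see Nobel and Dembo (1993) for this idea.

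Under strong mixing, the consistency theorems known to us impose rates on $\alpha$ (Györfi et al., 1989; Irle, 1997; Steinwart et al., 2009). The variance method of Rio (2017, Chapter 1) gives

$$
\mathbb E D(\mathcal K)\le C\Big\{\frac{Kn_L}{N}\Big(1+\sum_{n=1}^N\alpha(n)\Big)\Big\}^{1/2}. \tag{3}
$$

No fixed sequence $K_N\to\infty$ makes this bound vanish for all mixing rates. For ergodic sequences, Adams and Nobel (1998) and Nobel (1999) prove that densities and regression functions cannot be estimated consistently in general.

Our upper bounds use the Hilbert space covariance inequality of Dehling and Philipp (1982). They also use the doubling of blocks that is familiar from the theory of $\rho$-mixing (Ibragimov, 1975; Bradley, 2007).

## 3. Given-data estimation under strong mixing

We begin with the finite-sample bounds.

**Proposition 3.** *For every stationary sequence and every deterministic partition with $K$ cells,*

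$$
\mathbb E|\widehat\xi(\mathcal K,N)-\xi|\le w(b(\mathcal K))+4w(\mathbb ED(\mathcal K)). \tag{4}
$$

*If $M=Kn_L<N$, then, with a universal constant $C$,*

$$
\mathbb ED(\mathcal K)\le C\sqrt{\frac{A_N}{\log(N/M)}}, \tag{5}
$$

*and, for every real $g>0$,*

$$
\mathbb ED(\mathcal K)\le C\Big\{\frac{gM}N+\frac1g+\sum_{n=1}^N\frac{\alpha(n)}{\max(n,g)}\Big\}. \tag{6}
$$

Strong mixing is equivalent to $A_N=o(\log N)$, so (5) is informative at every mixing rate. It leads to our main result.

**Proposition 4.** *Let the deterministic partitions $\mathcal K_N$ have $K_N$ cells and resolve $\eta$. If $\log(N/K_N)/A_N\to+\infty$, then*

$$
\lim_{N\to\infty}\mathbb E|\widehat\xi(\mathcal K_N,N)-\xi|=0 .
$$

*The condition holds in each of the following cases:*

1. *the sequence is strongly mixing and $\limsup\log K_N/\log N<1$;*
2. *$\sum_n\alpha(n)/n<\infty$ and $K_N=o(N)$.*

*For independent observations and $K_N=o(N)$, the convergence is also almost sure.*

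The growth conditions cannot be relaxed.

**Proposition 5.** *Let $\mathcal X=[0,1)$, and let $\mathcal K_N$ consist of $K_N\to\infty$ intervals of equal length. Fix any continuous separation measurement. Then $\widehat\xi(\mathcal K_N,N)\to\xi$ in probability*

*(a) for all strongly mixing stationary sequences if and only if $\limsup\log K_N/\log N<1$;*

*(b) for all stationary sequences with $\alpha(n)=O(a_n)$, where $a_n$ is a given nonincreasing sequence with $n^{-1/4}\le a_n\to0$, if and only if*

$$
\frac{\log(N/K_N)}{1+\sum_{n\le N}a_n/n}\to+\infty; \tag{7}
$$

*(c) for all independent and identically distributed sequences if and only if $K_N=o(N)$.*

Part (c) is the classical threshold. It also gives the necessity of $K_N=o(N)$ for every class that contains the independent sequences. Table 1 compares the exact conditions with those obtained from (3).

**Table 1.** Admissible numbers $K\to\infty$ of equal-width cells.

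| Assumption on $\alpha(n)$ | Sufficient by (3) | Necessary and sufficient |
|---|---|---|
| $O(n^{-\gamma})$, $0<\gamma<1$ | $K=o(N^\gamma)$ | $K=o(N)$ |
| $O((\log n)^{-\gamma})$, $\gamma>1$ | $K=o((\log N)^\gamma)$ | $K=o(N)$ |
| $O(1/\log n)$ | $K=o(\log N)$ | $\log(N/K)/\log\log N\to\infty$ |
| $O((\log n)^{-\gamma})$, $0<\gamma<1$ | $K=o((\log N)^\gamma)$ | $\log(N/K)/(\log N)^{1-\gamma}\to\infty$ |
| $o(1)$ | none | $\limsup\log K/\log N<1$ |

For polynomial rates, (6) identifies the order of the sampling error.

**Corollary 6.** *Let $\alpha(n)\le n^{-\gamma}$ with $0<\gamma<1$, and let $Kn_L<N$. For $\zeta^1$, $\zeta^2$ and $\zeta^{\rm KU}$,*

$$
\mathbb E|\widehat\xi(\mathcal K,N)-\xi|\le 2b(\mathcal K)+C_\gamma(Kn_L/N)^{\gamma/(1+\gamma)} .
$$

*The order is attained for $\zeta^1$, two labels and equal-width cells on $[0,1)$. Namely, there are $c,K_0>0$ such that, whenever $K_0\le K\le N/K_0$, some sequence with $\alpha(n)\le n^{-\gamma}$ and $b(\mathcal K)=\xi=0$ has $\mathbb E\widehat\xi\ge c(K/N)^{\gamma/(1+\gamma)}$.*

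In this setting, (3) gives the larger order $K^{1/2}N^{-\gamma/2}$.

Finally, consider ergodic sequences. For a fixed partition, Birkhoff's theorem gives $D(\mathcal K)\to0$ almost surely. By Lemma 11 below, the iterated limit of Borgonovo et al. (2023) therefore remains valid along resolving partitions. It cannot be replaced by a single limit, even with a data-driven choice of $K$.

**Proposition 7.** *Let $\mathcal X=[0,1)$ and let $\zeta$ be a continuous separation measurement. No sequence of measurable estimators converges in probability to $\xi$ for all stationary ergodic sequences.*

## 4. Application: the Xi-method

In practice, the cells of a real feature are often chosen from the data.

**Corollary 8.** *Let $\mathcal X=\mathbb R$ and $\log(N/K_N)/A_N\to+\infty$. Let $\widehat{\mathcal K}_N$ be a measurably chosen partition into at most $K_N$ intervals, which may depend on both features and labels. If $b(\widehat{\mathcal K}_N)\to0$ in probability, then $\mathbb E|\widehat\xi(\widehat{\mathcal K}_N,N)-\xi|\to0$. The condition on $b$ holds when $\mu$ has no atoms, $K_N\to\infty$, and the cut points are the empirical quantiles of orders $k/K_N$.*

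The Xi-method computes (2) for each feature, once with the observed labels and once with the predictions of a classifier. Suppose that the full records are stationary and strongly mixing, and that the classifier is a fixed function of the current record's features. Each feature–label or feature–prediction sequence is obtained by applying a fixed function to every record, so it is strongly mixing too.

For finitely many atomless real features, Corollary 8 then shows that $\lfloor\sqrt N\rfloor$ quantile cells give consistent dataset and prediction explanations. The Minkowski distance between the two vectors of explanations converges in probability to its population value.

## 5. Test cases: recurring and repeated records

In both examples, $(X_0,L_0)$ is uniform on $[0,1)\times\mathcal L$, so $\xi=0$. Let $\mathbf e_l$ be the pmf concentrated at $l$. With $\mathbf p$ uniform, put

$$
\xi^*=\frac1{n_L}\sum_l\zeta(\mathbf p,\mathbf e_l)>0 .
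$$

This is the value of the sensitivity measure when a uniform label is a function of the feature.

**Example 9 (Recurring records).** Let $\varepsilon_n\in(0,1/8]$ be nonincreasing, with $\sum\varepsilon_n/n=\infty$. Define a law $f$ on the positive integers and its tail by

$$
\bar F(n)=\prod_{m<n}(1-\varepsilon_m/m),\qquad f(n)=\bar F(n)\,\varepsilon_n/n .
$$

Let $\nu$ be the following $\sigma$-finite measure on sets $S\subset\mathbb Z$. The event that the last point at or before $0$ is $1-i$, and the first point after $0$ is $j$, has mass $f(i+j-1)$, for $i,j\ge1$. From these two points, $S$ continues outwards with independent gaps of law $f$.

This is the stationary renewal measure. It is shift invariant, because $\bar F$ is an invariant measure for the age chain, and it is invariant under reflection. Moreover, $\nu(0\in S)=1$, and the first positive point equals $j$ with mass $\bar F(j)$.

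Take a Poisson process of *records* $(S,u,\omega)$ with intensity

$$
\Lambda=\nu\otimes\mathrm{Leb}_{(0,\infty)}\otimes\mathrm{Unif}([0,1)\times\mathcal L).
$$

Let $(X_t,L_t)$ be the mark $\omega$ of the record with smallest $u$ among those with $t\in S$. This smallest $u$ is standard exponential, and the sequence is stationary. Poisson systems of null recurrent paths were used to construct stationary processes by Rosiński and Samorodnitsky (1996).

Let $R_N$ be the number of distinct records used at times $1,\dots,N$. In Section 7 we prove that

$$
\alpha(g)\le\pi\varepsilon_{\lceil\sqrt g\rceil}+4g^{-1/4},\qquad \mathbb ER_N\le2N\bar F(N)^{1/2}. \tag{8}
$$

If $\varepsilon_n\to0$, the sequence is thus strongly mixing, although it contains only $o(N)$ distinct records. When the equal-width cells greatly outnumber these records, the estimator approaches $\xi^*$ instead of zero.

**Example 10 (Repeated records).** Let $n_L=2$, fix an integer $g\ge2$ and $\gamma\in(0,1)$, and let the marks $\omega_t$ be independent and uniform. Independently, declare each integer a *start* with probability $g^{-1-\gamma}$. Set $(X_t,L_t)=\omega_s$ if $s$ is the last start in $(t-g,t]$, and $(X_t,L_t)=\omega_t$ if that window contains no start. This sequence attains the order in Corollary 6.

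## 6. Final remarks

For finite label sets and continuous separations, we have found the exact growth condition on the number of equal-width cells under strong mixing. Bounds (5) and (6) concern the empirical distribution of an arbitrary finite-valued stationary sequence, so they have other uses. For instance, $\sum_kP_k\|\widehat\eta_k-\eta_k\|_1\le2D(\mathcal K)$. Hence the histogram estimate of $\eta$ is consistent in $L^1(\mu)$ under the assumptions of Proposition 4.

For dependent data, we have proved convergence in mean, and not almost sure convergence. We do not claim that the square root in (5) is optimal as a rate. The validity of bootstrap intervals at these partition sizes remains to be studied.

## 7. Proofs

The letter $C$ denotes constants that may change from line to line.

**Lemma 11.** *For every sample and every finite partition, $|\widehat\xi(\mathcal K,N)-\xi|\le w(b(\mathcal K))+4w(D(\mathcal K))$.*

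**Proof.** Write $D=D(\mathcal K)\le2$. We have $\|\widehat{\mathbf p}-\mathbf p\|_1\le D$ and $\sum_k|\widehat P_k-P_k|\le D$. Also,

$$
\sum_k\widehat P_k\|\widehat\eta_k-\eta_k\|_1=\sum_{k,l}\big|\widehat P_{kl}-P_{kl}+(P_k-\widehat P_k)\eta_{k,l}\big|\le2D .
$$

By Jensen's inequality, replacing $\zeta(\widehat{\mathbf p},\widehat\eta_k)$ by $\zeta(\mathbf p,\eta_k)$ in (2) changes the sum by at most $w(3D)\le3w(D)$. Since $0\le\zeta\le w(2)$, replacing $\widehat P_k$ by $P_k$ then changes it by at most $w(2)D/2\le w(D)$. The resulting sum is within $w(b(\mathcal K))$ of $\xi$, again by Jensen's inequality. □

For complex variables we write $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$. Let $(\Theta,m)$ be a $\sigma$-finite measure space, and let $\|\cdot\|$ be the norm of complex $L^2(m)$. The next lemma is a form of the Dehling–Philipp inequality.

**Lemma 12.** *Let $U,V$ be random elements of $L^2(m)$ taking finitely many values, with $\|U\|\le a$ and $\|V\|\le a'$. If $U$ depends on times $t\le s$ and $V$ on times $t\ge s+n$, then*

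$$
\int|\operatorname{Cov}(U(\vartheta),V(\vartheta))|\,dm(\vartheta)\le8\alpha(n)aa' .
$$

**Proof.** Let $u_i,v_j$ be the values of $U,V$, and put

$$
c_{ij}=\mathbb P(U=u_i,V=v_j)-\mathbb P(U=u_i)\mathbb P(V=v_j).
$$

For all signs $s_i,t_j$, we have $|\sum c_{ij}s_it_j|\le4\alpha(n)$. Grothendieck's inequality states that replacing $s_it_j$ by inner products of vectors in the unit ball of a real Hilbert space increases the maximum by a factor less than $2$ (see Pisier, 2012).

Choose a function $\chi$ of modulus one with $\chi\operatorname{Cov}(U,V)=|\operatorname{Cov}(U,V)|$. The integral equals $\sum c_{ij}\operatorname{Re}\int\chi u_iv_j\,dm$. Apply the inequality to $\chi u_i$ and $\overline{v_j}$, regarding $L^2(m)$ as a real Hilbert space. □

Let $W_t\in\{1,\dots,M\}$ record the cell and the label at time $t$. Its mixing coefficients are at most $\alpha(n)$.

**Lemma 13.** *Let $z(v,\vartheta)$, for $v\le M$ and $\vartheta\in\Theta$, be measurable with $|z|\le1$. For finite $I\subset\mathbb Z$, put $Z_I=\prod_{t\in I}z(W_t,\cdot)$. Suppose that $\|1-Z_I\|^2\le|I|\,\kappa(|I|)$ for every realization and every $I$, with $\kappa$ nondecreasing. Define*

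$$
d_j=2^{-j}\big|\mathbb EZ_{\{1,\dots,2^j\}}-(\mathbb EZ_{\{1\}})^{2^j}\big| .
$$

*Then, for every $J\ge0$,*

$$
\int\max_{j\le J}d_j\,dm\le55\sum_{0\le i<J}\alpha(2^i)\kappa(2^i).
$$

**Proof.** Put $\varphi_j=\mathbb EZ_{\{1,\dots,2^j\}}$. By stationarity,

$$
c_j:=\varphi_{j+1}-\varphi_j^2=\operatorname{Cov}\big(Z_{\{1-2^j,\dots,0\}},Z_{\{1,\dots,2^j\}}\big).
$$

Since $|x^2-y^2|\le2|x-y|$ on the unit disc, $d_{j+1}\le d_j+2^{-j-1}|c_j|$. Also $d_0=0$.

Fix $j$, and let $I_i=\{t:2^i\le t<2^{i+1},\ t\le2^j\}$ for $0\le i\le j$. Telescoping gives

$$
Z_{\{1,\dots,2^j\}}-1=\sum_{i=0}^jV_i,\qquad V_i=(Z_{I_i}-1)Z_{I_{i+1}\cup\dots\cup I_j}.
$$

The term $V_i$ depends on times $t\ge2^i$, and $\|V_i\|^2\le2^i\kappa(2^i)$. The reflection $t\mapsto1-t$ gives a corresponding expansion $Z_{\{1-2^j,\dots,0\}}-1=\sum_{i'}U_{i'}$, in which $U_{i'}$ depends on times $t\le1-2^{i'}$.

The time separation between $U_{i'}$ and $V_i$ is at least $2^{\max(i,i')}$. Lemma 12 therefore yields

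$$
\int|c_j|\,dm\le16\sum_{i=0}^j\alpha(2^i)\kappa(2^i)\sum_{i'\le i}2^{(i+i')/2}\le55\sum_{i=0}^j2^i\alpha(2^i)\kappa(2^i).
$$

Multiply by $2^{-j-1}$ and sum over $j<J$. □

**Proof of Proposition 3.** Inequality (4) follows from Lemma 11 and the concavity of $w$.

Let $q_k=\mathbb P(W_0=k)$, omitting values of probability zero. Let $S_k(n)$ count the visits to $k$ at times $1,\dots,n$, and put

$$
\Delta_n=\sum_k\mathbb E|S_k(n)/n-q_k|.
$$

Then $\mathbb ED(\mathcal K)=\Delta_N$. The sequence $n\Delta_n$ is subadditive, and $\Delta_n\le2$. Let $\widetilde S_k(n)$ be binomial with parameters $n$ and $q_k$. Monotonicity of $\alpha$ gives, for $2^J\le N$ and $g>0$,

$$
\sum_{i<J}\alpha(2^i)\min(1,2^i/g)\le2\sum_{n=1}^N\frac{\alpha(n)}{\max(n,g)} . \tag{9}
$$

1\) *Proof of (5).* Put $\delta=A_N/\log(N/M)$. We may assume $\delta\le1$ and $N/M\ge64$, since otherwise the bound is trivial. Let $\mathcal J$ be the set of integers $j$ with

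$$
M^{2/3}N^{1/3}\le2^j\le M^{1/3}N^{2/3}.
$$

It has at least $\frac16\log_2(N/M)$ elements. Let $\Theta$ consist of the pairs $(k,j)$ with $j\in\mathcal J$. Give $(k,j)$ the mass $2^jq_k$, and take

$$
z(v,(k,j))=\exp\{-\mathbf 1\{v=k\}/(2^jq_k)\}.
$$

If $I$ contains $s_k$ visits to $k$, summing two geometric series gives

$$
\|1-Z_I\|^2\le\sum_k\sum_j\min\Big(2^jq_k,\frac{s_k^2}{2^jq_k}\Big)\le4\sum_ks_k=4|I| .
$$

Lemma 13, together with (9) for $g=1$, now gives

$$
\sum_{j\in\mathcal J}\sum_kq_k\Big|\mathbb Ee^{-S_k(2^j)/(2^jq_k)}-\mathbb Ee^{-\widetilde S_k(2^j)/(2^jq_k)}\Big|\le CA_N .
$$

Choose $j\in\mathcal J$ for which the inner sum is at most $C\delta$. Put $n=2^j$ and $Y_k=S_k(n)/(nq_k)$.

The variable $\widetilde S_k(n)/(nq_k)$ has mean one and variance at most $1/(nq_k)$. By Taylor's formula, its Laplace transform at $1$ is at most $e^{-1}+1/(2nq_k)$. Hence

$$
\sum_kq_k(\mathbb Ee^{-Y_k}-e^{-1})\le C\delta+M/(2n).
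$$

For $y\ge0$, we have $e^{-y}-e^{-1}+e^{-1}(y-1)\ge(1-y)_+^2/(2e)$. Since $\mathbb EY_k=1$, the Cauchy–Schwarz inequality gives

$$
\Delta_n=2\sum_kq_k\mathbb E(1-Y_k)_+\le C(\delta+M/n)^{1/2}.
$$

Splitting the sample into blocks of length $n$ gives $\Delta_N\le\Delta_n+2n/N$. Both $M/n$ and $n/N$ are at most $(M/N)^{1/3}\le3\delta$. This proves (5).

2\) *Proof of (6).* First let $n=2^J\le N$. Take $\Theta=\{1,\dots,M\}\times(0,1/g]$, with counting measure times $\tau^{-2}d\tau$, and let $z(v,(k,\tau))=e^{\mathrm i\tau\mathbf 1\{v=k\}}$. Then

$$
\|1-Z_I\|^2\le\sum_k\int_0^{1/g}\min(4\tau^{-2},s_k^2)\,d\tau\le4|I|\min(1,|I|/g).
$$

Use the identity $|x|=\frac2\pi\int_0^\infty(1-\cos\tau x)\tau^{-2}d\tau$, and bound the part $\tau>1/g$ by $4g/\pi$. This gives

$$
\mathbb E|S_k(n)-nq_k|\le\mathbb E|\widetilde S_k(n)-nq_k|+\frac{4g}\pi+\frac2\pi\int_0^{1/g}\big|\mathbb Ee^{\mathrm i\tau S_k(n)}-\mathbb Ee^{\mathrm i\tau\widetilde S_k(n)}\big|\frac{d\tau}{\tau^2}.
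$$

Sum over $k$ and divide by $n$. The binomial terms contribute at most $\sqrt{M/n}\le gM/n+1/g$. By Lemma 13 and (9),

$$
\Delta_n\le C\{gM/n+\Gamma(g)\},\qquad \Gamma(g)=\frac1g+\sum_{r=1}^N\frac{\alpha(r)}{\max(r,g)}.
$$

The function $g\Gamma(g)$ is nondecreasing. Replacing $g$ by $g\sqrt{n/N}$ therefore gives

$$
n\Delta_n\le C\sqrt{nN}\,\{gM/N+\Gamma(g)\}.
$$

Write $N$ as a sum of distinct powers of two. Subadditivity and a geometric sum prove (6). □

**Proof of Proposition 4.** Since $A_N\ge1$, the assumption implies $N/K_N\to\infty$. Thus $\log(N/(K_Nn_L))\sim\log(N/K_N)$, and (4) and (5) give the convergence. In case 1, $A_N=o(\log N)$. In case 2, $A_N$ is bounded.

For independent data, changing one observation changes $D$ by at most $2/N$. The bounded differences inequality gives $\mathbb P(D>\mathbb ED+t)\le e^{-Nt^2/2}$. The Borel–Cantelli lemma and Lemma 11 give almost sure convergence. □

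**Proof of (8).** The inequality $(1-1/(8m))^{-1}\le(1+1/m)^{1/4}$ implies

$$
\bar F(n)\le(N/n)^{1/4}\bar F(N)\quad(n\le N).
$$

In particular, $\bar F(N)\ge N^{-1/4}$ and $\sum_{n\le N}\bar F(n)\le\frac43N\bar F(N)$.

1\) *Number of records.* Fix $u_0\geq0$. The expected number of records with $u\le u_0$ whose set meets $[1,N]$ is $u_0\sum_{n\le N}\bar F(n)$. The expected number of times $t\in[1,N]$ at which a record with $u>u_0$ is used is $Ne^{-u_0}$. With $u_0=\log(1/\bar F(N))$, the sum of these bounds is at most $2N\bar F(N)^{1/2}$.

2\) *Reduction to one record.* Fix $g\ge1$. Let $\mathcal H_-\subset L^2(\Lambda)$ consist of the functions that depend on $S$ only through $S\cap(-\infty,0]$. Define $\mathcal H_+$ in the same way with $S\cap[g,\infty)$. Let $\rho\le1$ be the supremum of $\langle x,y\rangle$ over unit vectors $x\in\mathcal H_-$ and $y\in\mathcal H_+$.

For square-integrable functionals $G,H$ of a Poisson process with $\sigma$-finite intensity $\Lambda$, the Fock space identity (Last and Penrose, 2011, Theorem 1.1) states that

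$$
\operatorname{Cov}(G,H)=\sum_{r\ge1}\frac1{r!}\langle T_rG,T_rH\rangle_{L^2(\Lambda^r)} .
$$

Here $T_rG$ is the expected $r$-fold difference of $G$ under the addition of $r$ points.

If $G$ depends on the observations at times $t\le0$, then $T_rG\in\mathcal H_-^{\otimes r}$. If $H$ depends on those at times $t\ge g$, then $T_rH\in\mathcal H_+^{\otimes r}$. The product of the orthogonal projections onto these two spaces has norm $\rho^r\le\rho$. The identity and the Cauchy–Schwarz inequality give

$$
|\operatorname{Cov}(G,H)|\le\rho\sqrt{\operatorname{Var}G\operatorname{Var}H}.
$$

Hence $\alpha(g)\le\rho$.

3\) *Bound on $\rho$.* By fixing $(u,\omega)$ and then using the Cauchy–Schwarz inequality, it suffices to consider nonnegative $x,y$ that depend on $S$ alone and have norm one in $L^2(\nu)$.

Put $\ell=\lceil\sqrt g\rceil$. For $0\le t<g$, let $E_t$ be the event that the gap of $S$ covering $(t,t+1)$ has length at least $\ell$. Let $x_i$ be the conditional mean of $x$ given that this gap begins at $t+1-i$. Let $y_j$ be the conditional mean of $y$ given that it ends at $t+j$. By Jensen's inequality, $\sum\bar F(i)x_i^2\le1$ and $\sum\bar F(j)y_j^2\le1$.

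Given the gap, the two sides of $S$ are independent. Since $\bar F(i+j-1)\le\sqrt{\bar F(i)\bar F(j)}$,

$$
\int_{E_t}xy\,d\nu=\sum_{i+j-1\ge\ell}f(i+j-1)x_iy_j\le\varepsilon_\ell\sum_{i,j\ge1}\frac{\sqrt{\bar F(i)}x_i\sqrt{\bar F(j)}y_j}{i+j-1}\le\pi\varepsilon_\ell .
$$

The last step is Hilbert's inequality: the matrix $(1/(i+j-1))_{i,j\ge1}$ has norm $\pi$ on square-summable sequences (Hardy et al., 1952, Chapter IX).

Now put

$$
\phi=\frac1g\sum_{t=0}^{g-1}\mathbf 1_{E_t^c}\le\frac\ell g\big(1+|S\cap(0,g)|\big).
$$

Given $S\cap(-\infty,0]$, the count $|S\cap(0,g)|$ has mean at most $1/\bar F(g)$. Indeed, after the first positive point, a gap of length at least $g$ ends the count. By reflection, the same bound holds given $S\cap[g,\infty)$. Thus $\int x^2\phi\,d\nu$ and $\int y^2\phi\,d\nu$ are both at most $2\ell/(g\bar F(g))\le4g^{-1/4}$.

Averaging over $t$ and using the Cauchy–Schwarz inequality, we obtain

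$$
\int xy\,d\nu\le\pi\varepsilon_\ell+\int xy\phi\,d\nu\le\pi\varepsilon_\ell+4g^{-1/4}. \qquad\square
$$

**Proof of Proposition 5.** The partitions resolve every $\eta$, so Proposition 4 gives sufficiency in all three parts. For necessity, note that $\widehat\xi$ is the average over $t\le N$ of $\zeta(\widehat{\mathbf p},\widehat\eta_{k(t)})$, where $k(t)$ is the cell of $X_t$.

1\) *Part (c).* Suppose that $N/K_N$ is bounded along a subsequence, and take independent uniform observations. The expected fraction of observations that are alone in their cell is $(1-1/K_N)^{N-1}$, which stays away from zero. Each such observation contributes at least $\min_l\zeta(\widehat{\mathbf p},\mathbf e_l)$, and this minimum converges to a positive number. Since $\widehat\xi$ is bounded, it cannot converge in probability to $\xi=0$.

2\) *Part (b).* Put $\Sigma_N=\sum_{n\le N}a_n/n$. If (7) fails, there is $C_0\ge1$ such that

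$$
\log(N/K_N)\le C_0(1+\Sigma_N)
$$

along a subsequence. If $\Sigma_N$ is bounded, the example in step 1 applies.

Otherwise, use Example 9 with $\varepsilon_n=\min(1/8,\,12C_0a_{n^2})$. Monotonicity gives

$$
\sum_{m^2\le n<(m+1)^2}a_n/n\le3a_{m^2}/m .
$$

Consequently, $\sum_{m<N}\varepsilon_m/m\ge4C_0\Sigma_N-O(1)$. The series diverges, as the example requires, and $\bar F(N)\le Ce^{-4C_0\Sigma_N}$. By (8) and $a_g\ge g^{-1/4}$, we have $\alpha(g)=O(a_g)$. Along the subsequence,

$$
\mathbb ER_N/K_N\le Ce^{-C_0\Sigma_N}\to0 .
$$

Given the sets $S$ and the values $u$, the marks are independent and uniform. The probability that the cell of $X_t$ contains another record used in the sample is therefore at most $\mathbb ER_N/K_N$. Outside that event, $\widehat\eta_{k(t)}=\mathbf e_{L_t}$. Hence

$$
\widehat\xi-\sum_l\widehat p_l\,\zeta(\widehat{\mathbf p},\mathbf e_l)\to0
$$

in mean along the subsequence. Mixing implies $\widehat{\mathbf p}\to\mathbf p$. It follows that $\widehat\xi\to\xi^*>0$ in probability along the subsequence, whereas $\xi=0$.

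3\) *Part (a).* If the condition fails, choose $N_1<N_2<\cdots$ with $\log(N_r/K_{N_r})\le r^{-1}\log N_r$. Set $N_0=0$, and let $a_n=\max(1/r,n^{-1/4})$ for $N_{r-1}<n\le N_r$. This sequence satisfies the assumptions of part (b), and $\Sigma_{N_r}\ge r^{-1}\log N_r$. Thus (7) fails, and step 2 supplies a strongly mixing counterexample. □

**Proof of Corollary 6.** For $g\ge1$ we have $\Gamma(g)\le C_\gamma g^{-\gamma}$. Taking $g=(N/M)^{1/(1+\gamma)}$ in (6), and using (4), proves the upper bound.

For the lower bound, use Example 10 with $g=\lceil(N/K)^{1/(1+\gamma)}\rceil$. If $K_0$ is large enough, then $2\le g\le N/2$ and $N/K\le g^{1+\gamma}\le4N/K$.

We have $\alpha(n)=0$ for $n\ge g$. Ignoring all starts at nonpositive times makes the observations at positive times independent of the past. It changes them with probability at most $g^{-\gamma}$. Thus $\alpha(n)\le g^{-\gamma}\le n^{-\gamma}$ for $n<g$.

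Let $V$ count the starts in $[1,N-g+1]$ that are followed by $g-1$ non-starts. Then $\mathbb EV\ge K/(8e)$. Also, $V$ is bounded by the total number of starts in $[1,N]$, which is binomial with mean at most $K$. Hence $\mathbb EV^2\le2K^2$, and the Paley–Zygmund inequality gives $\mathbb E\min(V,K)\ge cK$.

The marks of these $V$ runs fall independently and uniformly into the cells. The expected number of cells that they occupy is therefore at least $c'K$.

Code the labels as signs $\sigma_t$, with sample mean $\bar\sigma$. For $\zeta^1$,

$$
\widehat\xi\ge\frac1N\sum_k\Big|\sum_{t\le N:\,k(t)=k}\sigma_t\Big|-|\bar\sigma| .
$$

Given the starts and the features, distinct marks carry independent symmetric signs. A cell containing one of the $V$ runs therefore has conditional expected absolute sum at least $g$. Finally,

$$
\mathbb E\bar\sigma^2\le\frac{1+8\sum_{n<g}\alpha(n)}N\le\frac{9g^{1-\gamma}}N\le\frac9K\Big(\frac{gK}N\Big)^2 .
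$$

Thus $\mathbb E\widehat\xi\ge(c'-3K^{-1/2})gK/N$, which proves the claim for large $K_0$. □

**Proof of Proposition 7.** We use a category argument, in the tradition of Le Cam and Schwartz (1960). Suppose that $T_N$ is consistent for every stationary ergodic law. We may truncate it to $[0,\max\zeta]$. By ergodic decomposition and bounded convergence, $\Psi(P)=\lim_N\mathbb E_PT_N$ exists for every stationary law $P$.

Let $\mathcal S$ be the set of stationary laws with two properties: $(X_0,L_0)$ is uniform, and every finite-dimensional law is absolutely continuous with respect to the uniform law. Equip $\mathcal S$ with the metric

$$
\sum_{n\geq1}2^{-n}\|P^{(n)}-Q^{(n)}\|_{\rm TV},
$$

where $P^{(n)}$ is the law of $n$ consecutive observations. This space is nonempty and complete, and each map $P\mapsto\mathbb E_PT_N$ is continuous. By Baire's theorem, $\Psi$ has a point of continuity in $\mathcal S$. We obtain a contradiction by showing that both $\{\Psi=0\}$ and $\{\Psi=\xi^*\}$ are dense.

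1\) Given $P\in\mathcal S$, concatenate independent blocks with law $P^{(m)}$, and shift the result by a uniform phase in $\{0,\dots,m-1\}$. The new law is ergodic and belongs to $\mathcal S$, so $\Psi=0$ there. Its $n$-dimensional law is within $n/m$ of $P^{(n)}$. Ergodic laws, and hence zeros of $\Psi$, are dense.

2\) Let $P\in\mathcal S$ be ergodic. Divide $[0,1)$ into $2^r$ equal intervals, and divide each interval into $n_L$ equal pieces. Independently in each interval, assign the labels to its pieces by a uniform random bijection. Using fresh independent randomness at each time, replace $X_t$ by a uniform point $X_t'$ in the piece labelled $L_t$ of the interval containing $X_t$.

Given the bijections, $(X_t',L_t)$ is a factor of the product of an ergodic sequence and an independent identically distributed sequence. It is therefore ergodic. Its label is uniform and is a function of its feature, so its sensitivity measure is $\xi^*$. Averaging over the finitely many choices of bijections gives a law $P_r\in\mathcal S$ with $\Psi(P_r)=\xi^*$.

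When $X_1,\dots,X_n$ lie in distinct intervals, the replacements are conditionally independent and uniform on those intervals. By absolute continuity, this event has probability tending to one as $r\to\infty$. The dyadic averages of the density of $P^{(n)}$ converge to that density in $L^1$. Hence $P_r\to P$, and $\{\Psi=\xi^*\}$ is dense as well. □

**Proof of Corollary 8.** Fix an integer $r\ge1$. Let $\mathcal K'$ consist of the population quantiles of orders $j/(rK_N)$, for $0<j<rK_N$, taken as singletons, and the open intervals that remain. It has at most $2rK_N$ cells, and each open interval has mass at most $1/(rK_N)$.

A partition $\mathcal K$ into at most $K_N$ intervals cuts fewer than $K_N$ cells of $\mathcal K'$, none of them singletons. Their union $U$ has $\mu(U)\le1/r$, and its empirical mass is at most $1/r+D(\mathcal K')$. Passing to the common refinement gives, simultaneously for all such $\mathcal K$,

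$$
D(\mathcal K)\le2D(\mathcal K')+2/r .
$$

By (5), $\mathbb ED(\mathcal K')\to0$. Letting $r\to\infty$ and applying Lemma 11 proves the first assertion.

For the second, the growth condition implies strong mixing, and hence ergodicity. The empirical distribution function therefore converges uniformly to the continuous distribution function $F$ of $X_0$. The largest $\mu$-mass of a quantile cell then tends to zero almost surely. Continuous functions of $F(x)$ are dense in $L^1(\mu)$, and their oscillations on these cells tend to zero uniformly. Since averaging over cells is an $L^1(\mu)$ contraction, $b(\widehat{\mathcal K}_N)\to0$. □
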